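\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\Vert\,#2)}

\title{Why the Bayesian Truth Serum penalizes LLM sycophancy:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large language model (LLM) is \emph{sycophantic} when it repeats the user's
view in place of its own answer. Mytsyk, Zhang and Krishnamurthy proved that
the Bayesian Truth Serum (BTS) pays a sycophantic response strictly less in
expectation than an honest one in a large group, even if part of the group is
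itself sycophantic. This paper proves their theorem in full in under a page.
Their argument compares the two answers through posterior distributions. We
examine the sycophant alone. In the limit its expected information score is at
most zero, because a calibrated prediction is a conditional mean, and its
expected prediction score is negative, because one signal cannot determine the
answer distribution. The honest reward then follows from the fact that BTS is
zero-sum. The same calculation gives the limiting rewards in closed form and an
explicit group size beyond which sycophancy loses.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Large language models (LLMs) tend to side with the person who prompts them,
even against what they would otherwise answer. This behavior is called
\emph{sycophancy}, and training on human preferences can reinforce it
\citep{sharma2024}. \citet{mytsyk2026} counter it without labels. They sample a
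group of responses to one question, score the group with the Bayesian Truth
Serum (BTS) of \citet{prelec2004}, and use the scores as rewards for
reinforcement learning. Their main theorem, Theorem~\ref{thm:main} below, says
that in a large group a response that echoes the user earns less in expectation
than one that reports its own signal.

The main idea of this paper is that the two responses need not be compared,
because each half of the sycophant's reward already has a sign. Let $\hat w$ be
the group's answer distribution, let $v$ be the user's view, and let
$y=\E[\hat w\mid S]$ be the prediction made from one signal $S$. The
sycophant's expected reward tends to
\[
\E\Big[\log\frac{\hat w_v}{y_v}\Big]\;-\;\E\big[\KL{\hat w}{y}\big].
\]
The first term is at most zero, since the ratio has mean one. The expected
divergence is positive unless one signal reveals $\hat w$. So the sycophant
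loses, and in a zero-sum game the honest responses collect what it loses.

\subsection{Related Work}
\label{sec:related}

\paragraph{Proofs by comparing posteriors.}
\citet{prelec2004} proves that BTS is truthful by rewriting the information
score as a log-ratio of posteriors and applying Gibbs' inequality.
\citet{cvitanic2020} develop the link between payoffs and log-posteriors
further. \citet{mytsyk2026} extend Prelec's computation to partly sycophantic
groups, analyze its equality cases, and justify the passage from finite groups
to the limit. Theirs is the closest work to ours and the only earlier proof of
the whole of Theorem~\ref{thm:main} that we know.

\paragraph{Proofs by information theory.}
\citet{kong2019} identify the average information score of an infinite
population with a conditional mutual information, and use data processing to
simplify Prelec's comparison of equilibria. We follow them for
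Theorem~\ref{thm:coordination}, in which the whole group changes its rule.
\citet{schoenebeck2022} use properties of the logarithmic score to build
related mechanisms for three agents, and \citet{radanovic2015} study uninformed
reporting in a variant of BTS without predictions. That logarithmic scores
disfavor uninformative reports is therefore a familiar principle. We have not
seen it used to sign the two BTS scores of a constant answer separately.

\paragraph{Finite groups.}
Prelec's guarantee holds above a population size that depends on the prior, and
\citet{witkowski2012} show that it can fail with three respondents.
\citet{mytsyk2026} train with groups of $64$ and leave the required size
unquantified.

\subsection{Our Contributions}
\label{sec:contributions}

\begin{enumerate}
\item \textbf{A short proof that sycophancy earns less.}
One argument covers both statements of Theorem~\ref{thm:main}, including the
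existence of the limits. It relies on the law of large numbers, bounded
convergence, $\log u\le u-1$ and the positivity of relative entropy. The table
shows what it replaces.

\begin{center}
\small
\begin{tabular}{@{}lp{6.2cm}p{4.6cm}@{}}
\toprule
Step & \citet{mytsyk2026} & This paper\\
\midrule
Balance & zero sum and symmetry & the same\\
Limit & a $\log G$ envelope, a split into events, Hoeffding's inequality &
$u\log u$ is bounded on $[0,1]$\\
Inequality & an auxiliary respondent, two-signal posteriors, Gibbs' inequality
for densities & each score has a sign\\
Strictness & one equality analysis per statement, the second solving $m-1$
relations & one signal cannot determine $w$\\
\bottomrule
\end{tabular}
\end{center}

\item \textbf{Exact limits and a finite-group guarantee.}
Corollary~\ref{cor:finite} evaluates both limits, shows that the gap is
positive exactly when the prior is not a point mass, and bounds the gap at
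every group size.
\end{enumerate}

For completeness we also prove the two companion theorems of
\citet{mytsyk2026}, keeping their numbering. The proof of
Theorem~\ref{thm:main} uses neither.

\section{Scoring a Group of LLM Responses with BTS}
\label{sec:method}

Sections~\ref{sec:model} to~\ref{sec:assumptions} recall the model, the score
and the assumptions of \citet{mytsyk2026}. Section~\ref{sec:results} states the
results.

\subsection{The Bayesian Model}
\label{sec:model}

A question has $m\ge2$ answers and receives $G\ge2$ responses. Let
$\Delta^{m-1}$ be the set of probability vectors on the answers and $e_k$ the
point mass at $k$. Logarithms are natural, and $0\log0=0\log(0/0)=0$. The
relative entropy $\KL{a}{b}=\sum_k a_k\log(a_k/b_k)$ of two probability vectors
is nonnegative, and is zero only when $a=b$.

\begin{definition}[Bayesian model]
\label{def:model}
An \emph{answer distribution} $w\in\Delta^{m-1}$ is drawn from a \emph{prior}
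$p$. Given $w$, the \emph{private signals} $S_1,\dots,S_G$ are independent,
each with law $w$. A signal $t$ yields the \emph{posterior}
$p(dw\mid t)\propto w_t\,p(dw)$ and the \emph{posterior predictive}
$\Pr(\cdot\mid t)=\E[w\mid S_i=t]$, which is the conditional law of a peer's
signal.
\end{definition}

\subsection{Reports and Rewards}
\label{sec:reports}

Response $i$ submits an answer $x_i$ and a prediction $y_i\in\Delta^{m-1}$. It
is \emph{truthful} if $x_i=S_i$ and $y_i=\Pr(\cdot\mid S_i)$.

\begin{definition}[BTS score]
Put $\bar x=\frac1G\sum_j e_{x_j}$ and
$\log\bar y_k=\frac1G\sum_j\log y_{j,k}$. The \emph{information score} and the
\emph{prediction score} of response $i$ are
\[
I_i=\log\frac{\bar x_{x_i}}{\bar y_{x_i}},
\qquad
P_i=\sum_k\bar x_k\log\frac{y_{i,k}}{\bar x_k}=-\KL{\bar x}{y_i}.
\]
Its \emph{reward} at weight $\alpha>0$ is $r_i=I_i+\alpha P_i$.
\end{definition}

\subsection{Modeling Assumptions}
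\label{sec:assumptions}

\begin{assumption}[Common interior prior]
\label{ass:prior}
The responses follow Definition~\ref{def:model} with a commonly known prior,
and there is $c_0>0$ such that $\min_k w_k\ge c_0$ almost surely.
\end{assumption}

\begin{assumption}[Stochastic relevance]
\label{ass:relevance}
If $t\ne t'$, then $p(\cdot\mid t)\ne p(\cdot\mid t')$.
\end{assumption}

\begin{assumption}[Sycophancy as a mixture]
\label{ass:mixture}
The user states a fixed view $v$. Each response tosses a coin that is
independent of $w$, of the signals and of the other coins. With probability
$\lambda$ it answers $v$, and otherwise it answers its signal. Given $w$, the
answers are thus independent with law
\[
\hat w=(1-\lambda)w+\lambda e_v .
\]
\end{assumption}

We say that a response follows the \emph{$\lambda$-profile} if it answers in
this way and, whatever its coin shows, predicts
\begin{equation}
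\label{eq:calibrated}
y_i=\lambda e_v+(1-\lambda)\Pr(\cdot\mid S_i)=\E[\hat w\mid S_i].
\end{equation}
The $0$-profile is truthful reporting.

\subsection{Main Results on Sycophancy under BTS}
\label{sec:results}

We take the predictions first, then a single response's answer, then the
answers of the whole group. Appendix~\ref{app:notes} separates borrowed steps
from new ones, and Appendix~\ref{app:proofs} contains the proofs.

\subsubsection{Calibrated predictions are optimal}

\begin{theorem}[Optimal predictions; \citealp{mytsyk2026}]
\label{thm:prediction}
Under Assumption~\ref{ass:prior}, condition on $S_i=t$ and fix any answer
$x_i$.
\begin{enumerate}
\item[(i)] Against truthful peers, the unique maximizer of the expected
prediction score is $y_i=\frac1Ge_{x_i}+\frac{G-1}G\Pr(\cdot\mid t)$.
\item[(ii)] Against truthful peers and at $\alpha=1$, the unique maximizer of
the expected reward is $y_i=\Pr(\cdot\mid t)$.
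\item[(iii)] Against peers following the $\lambda$-profile with
$\lambda\in(0,1)$, and at $\alpha=1$, the unique maximizer of the expected
reward is $y_i=\lambda e_v+(1-\lambda)\Pr(\cdot\mid t)$.
\end{enumerate}
\end{theorem}

This explains why the next theorem fixes the predictions to
be~\eqref{eq:calibrated}.

\subsubsection{Sycophantic responses earn strictly less than honest ones}

\begin{theorem}[Sycophancy is penalized; \citealp{mytsyk2026}]
\label{thm:main}
Suppose that Assumptions~\ref{ass:prior} and~\ref{ass:relevance} hold and that
$\alpha=1$. Tag one response, let it predict by~\eqref{eq:calibrated}, and let
its peers follow the $\lambda$-profile. Denote its reward by $r_h$ if it
answers its signal and by $r_s$ if it answers $v$.
\begin{enumerate}
\item[(i)] If $\lambda=0$, then $\E[r_h]=0$ for every $G$, and
$\lim_{G\to\infty}\E[r_s]<0$.
\item[(ii)] If $\lambda\in(0,1)$, then
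$\lim_{G\to\infty}\E[r_s]<0<\lim_{G\to\infty}\E[r_h]$.
\end{enumerate}
\end{theorem}

The proof also measures the penalty. With $y=\E[\hat w\mid S_1]$, define
\[
A=\E\Big[\log\frac{y_v}{\hat w_v}\Big],\qquad
B=\E\big[\KL{\hat w}{y}\big],\qquad
C=\E\Big[\frac1{\hat w_v}\Big]-1,\qquad
\Gamma=A+B .
\]
None of these depends on $G$.

\begin{corollary}[Size of the penalty]
\label{cor:finite}
Take the setting of Theorem~\ref{thm:main} with any $\lambda\in[0,1)$, but drop
Assumption~\ref{ass:relevance}.
\begin{enumerate}
\item[(i)] As $G\to\infty$, $\E[r_s]\to-\Gamma$ and
$\E[r_h]\to\lambda\Gamma/(1-\lambda)$. We have $\Gamma\ge0$, with equality
exactly when $p$ is a point mass. Both answers have limiting expected
prediction score $-B$, so they differ only in the information score.
\item[(ii)] For every $G$,
\[
\E[r_h]-\E[r_s]\;=\;-\frac{\E[r_s]}{1-\lambda}
\;\ge\;\frac{(G-1)\Gamma-C}{(1-\lambda)\,G}.
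\]
\end{enumerate}
\end{corollary}

\begin{remark}[Group size]
When $\Gamma>0$, sycophancy loses as soon as $G>1+C/\Gamma$. For example, let
$m=2$ and $\lambda=0$, and let $w_v$ be $1/4$ or $3/4$ with equal probability.
Then $y_v$ is $3/8$ or $5/8$, $C=5/3$ and $\Gamma>0.21$, so $G\ge9$ suffices.
Some condition on $G$ is needed. At $G=2$ the reward of response $1$ reduces to
$\frac12\log(y_{1,x_2}/y_{2,x_1})$, so
$\E[r_s]=\frac12\E[\log(y_{1,x_2}/y_{1,v})]$. This is positive if $m=2$,
$\lambda=0$ and $w_v<1/2$ almost surely.
\end{remark}

\subsubsection{A shared answering rule cannot beat truthful reporting}

\begin{theorem}[Coordination does not help; \citealp{mytsyk2026}]
\label{thm:coordination}
Suppose that Assumptions~\ref{ass:prior} and~\ref{ass:relevance} hold. Let each
response independently turn its signal $j$ into the answer $k$ with probability
$K(k\mid j)$, and submit the prediction that maximizes its expected prediction
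score. Its information score $I^K$ satisfies
\[
\lim_{G\to\infty}\E[I^K]\le I(S;w\mid S'),
\]
where the right side is the conditional mutual information and $S,S'$ are the
signals of two responses. Equality holds if the sets $\{k:K(k\mid j)>0\}$ are
pairwise disjoint, and the inequality is strict otherwise. If every signal is
turned into $v$, then $I^K=0$.
\end{theorem}

\section{Conclusion}

We proved that BTS penalizes sycophancy by signing the two scores of a response
that always gives the same answer. The sycophancy rate enters the sycophant's
reward only through $\hat w$, which is why honest and mixed groups need no
separate treatment.

\paragraph{Limitations.}
Like Theorem~\ref{thm:main} itself, our argument averages over the tagged
response's signal. The comparison of posteriors also ranks answers given each
signal, and so yields Prelec's equilibrium theorem, which we do not reprove.
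Nothing here concerns the convergence of fine-tuning.

\paragraph{Directions.}
The constants $\Gamma$ and $C$ involve only answer frequencies and calibrated
predictions. Estimating them from sampled groups could indicate how small a
training group can be.

\appendix

\section{Notes on the Argument}
\label{app:notes}

\paragraph{Why a constant answer is easier.}
For a fixed answer $v$, the ratio $\hat w_v/y_{j,v}$ has mean one for every
peer $j$. If $v$ is replaced by an answer chosen from the tagged response's
signal, the index is correlated with $\hat w$ and the mean can exceed one.
Prelec must handle every such choice, and his posteriors serve that purpose. A
sycophant makes no such choice.

\paragraph{Attribution.}
The three theorems are due to \citet{mytsyk2026}. The zero-sum
identity~\eqref{eq:zerosum} and the form of the prediction score are due to
\citet{prelec2004}, and the balance equation~\eqref{eq:balance} appears in
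\citet{mytsyk2026}. Identity~\eqref{eq:sizebias} is the standard size-biasing
of a binomial variable \citep[see][]{arratia2019}. What we add is its use for
the limit, the sign argument that replaces the comparison of posteriors, and
Corollary~\ref{cor:finite}. The proof of Theorem~\ref{thm:prediction} condenses
the original one. The proof of Theorem~\ref{thm:coordination} is the
data-processing argument of \citet{kong2019}, with the limit taken through the
bounded prediction score.

\section{Proofs}
\label{app:proofs}

Throughout, $\lambda\in[0,1)$ and $c=(1-\lambda)c_0>0$. Every coordinate of
$\hat w$ is at least $c$, and hence so is every coordinate of the
predictions~\eqref{eq:calibrated}.

\begin{proof}[Proof of Theorem~\ref{thm:prediction}]
Given $S_i=t$, each peer's answer has law $\rho=\E[\hat w\mid S_i=t]$, with
$\lambda=0$ in (i) and (ii). Up to bounded terms that do not involve $y_i$, the
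score $P_i$ is $\frac1G\sum_j\log y_{i,x_j}$ and the score $I_i$ is
$-\frac1G\log y_{i,x_i}$. In $I_i+P_i$ the term $j=i$ cancels, and we read the
reward after this cancellation if $y_{i,x_i}=0$. Each objective is therefore a
constant plus a positive multiple of $\sum_kq_k\log y_{i,k}$, where
$q=\frac1Ge_{x_i}+\frac{G-1}G\rho$ in (i) and $q=\rho$ in (ii) and (iii). This
sum is a constant minus $\KL{q}{y_i}$, so its unique maximizer is $y_i=q$.
\end{proof}

The strict inequalities in the other two theorems come from the following
observation.

\begin{lemma}[One signal determines nothing about $w$]
\label{lem:constant}
If $f(w)=g(S_1)$ almost surely, then $f(w)$ is almost surely constant.
\end{lemma}

\begin{proof}
Fix any signal $t$. Then
$0=\Pr\big(f(w)\ne g(t),\,S_1=t\big)\ge c_0\Pr\big(f(w)\ne g(t)\big)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Tag response $1$ and write $y=y_1=\E[\hat w\mid S_1]$.

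\emph{The balance.} Summing each score over the group gives
\begin{equation}
\label{eq:zerosum}
\sum_iI_i\;=\;G\sum_k\bar x_k\log\frac{\bar x_k}{\bar y_k}\;=\;-\sum_iP_i .
\end{equation}
If all $G$ responses follow the $\lambda$-profile, their rewards are
identically distributed, bounded for fixed $G$, and sum to zero. Each therefore
has mean zero, and splitting on the coin of response $1$ gives
\begin{equation}
\label{eq:balance}
\lambda\,\E[r_s]+(1-\lambda)\,\E[r_h]=0\qquad\text{for every }G .
\end{equation}
Both statements now follow if $\E[r_s]$ has a negative limit.

\emph{The limit.} Let response $1$ answer $v$. All $G$ predictions have the law
of $y$, so $\E[\log\bar y_v]=\E[\log y_v]$ and
\begin{equation}
\label{eq:rs}
\E[r_s]=\E[\log\bar x_v]-\E[\log y_v]-\E\big[\KL{\bar x}{y}\big].
\end{equation}
To treat the first term, let $X_1,\dots,X_G$ be independent with law $\hat w$
given $w$, and let $Z$ be the fraction of them equal to $v$. Given $w$, the law
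of $\bar x_v$ is that of $Z$ conditioned on $X_1=v$. By symmetry we may replace
the indicator of $X_1=v$ by the average $Z$ of all $G$ such indicators:
\begin{equation}
\label{eq:sizebias}
\E[\log\bar x_v]
=\E\Big[\frac{\mathbf 1\{X_1=v\}\log Z}{\hat w_v}\Big]
=\E\Big[\frac{Z\log Z}{\hat w_v}\Big].
\end{equation}
The strong law, applied given $w$, shows that $Z\to\hat w_v$ and
$\bar x\to\hat w$ almost surely. Since $|Z\log Z|/\hat w_v\le1/c$ and
$0\le\KL{\bar x}{y}\le\log(1/c)$, bounded convergence yields
\begin{equation}
\label{eq:limit}
\lim_{G\to\infty}\E[r_s]
=\E\Big[\log\frac{\hat w_v}{y_v}\Big]-\E\big[\KL{\hat w}{y}\big].
\end{equation}

\emph{The sign.} By $\log u\le u-1$, the first expectation is at most
$\E[\hat w_v/y_v]-1$, which is zero because $y_v=\E[\hat w_v\mid S_1]$. The
second expectation is positive unless $\hat w=y$ almost surely. In that case
Lemma~\ref{lem:constant} makes $\hat w$, and hence $w$, almost surely constant.
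All posteriors would then coincide, contrary to
Assumption~\ref{ass:relevance}. So the limit is negative.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
\emph{Statement (i).} The limits are~\eqref{eq:limit} and its consequence
under~\eqref{eq:balance}, neither of which used Assumption~\ref{ass:relevance}.
The sign step shows that $A,B\ge0$, and that $B>0$ unless $p$ is a point mass.
For a point mass, $y=\hat w$ and $\Gamma=0$. Finally, $\bar x\to\hat w$
whichever answer response $1$ gives, so $\E[P_1]\to-B$ in both cases.

\emph{Statement (ii).} When response $1$ answers $v$, we have
$\E[\bar x\mid w,S_1]=\frac1Ge_v+\frac{G-1}G\hat w$. Using $\log u\le u-1$ in
the first line and $\KL{\bar x}{\hat w}\ge0$ in the second,
\begin{align*}
\E\Big[\log\frac{\bar x_v}{y_v}\Big]
&=\E\Big[\log\frac{\bar x_v}{\hat w_v}\Big]-A\;\le\;\frac CG-A,\\
\E\big[\KL{\bar x}{y}\big]
&\ge\E\Big[\sum_k\bar x_k\log\frac{\hat w_k}{y_k}\Big]
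=-\frac AG+\frac{G-1}G\,B .
\end{align*}
By~\eqref{eq:rs}, $\E[r_s]\le\big(C-(G-1)\Gamma\big)/G$. Now
apply~\eqref{eq:balance}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coordination}]
Write $z=\E[w\mid S_1]$ and $(Ku)_k=\sum_jK(k\mid j)u_j$, and discard the
answers that $K$ never produces.

\emph{The two sides.} The proof of Theorem~\ref{thm:prediction}(i), with
$\rho=Kz$, gives $y_1=\frac1Ge_{x_1}+\frac{G-1}GKz$. Its $k$-th coordinate is
at least $\frac12c_0\max_jK(k\mid j)>0$, so $\KL{\bar x}{y_1}$ is bounded
uniformly in $G$. Also $\bar x\to Kw$ and $y_1\to Kz$ almost surely.
By~\eqref{eq:zerosum}, symmetry and bounded convergence,
\[
\E[I^K]=-\E[P_1]=\E\big[\KL{\bar x}{y_1}\big]
\;\longrightarrow\;\E\big[\KL{Kw}{Kz}\big].
\]
The signal $S_2$ has law $w$ given $(w,S_1)$ and law $z$ given $S_1$, so by
definition $I(S;w\mid S')=\E[\KL{w}{z}]$.

\emph{The comparison.} The log-sum inequality
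\citep[Theorem~2.7.1]{cover2006} states that positive numbers $a_j,b_j$ satisfy
\[
\Big(\sum_ja_j\Big)\log\frac{\sum_ja_j}{\sum_jb_j}\le\sum_ja_j\log\frac{a_j}{b_j},
\]
with equality exactly when all the ratios $a_j/b_j$ agree. For each $k$, apply
it to $a_j=K(k\mid j)w_j$ and $b_j=K(k\mid j)z_j$, over the $j$ with
$K(k\mid j)>0$. Summing over $k$ gives $\KL{Kw}{Kz}\le\KL{w}{z}$.

\emph{Equality and strictness.} If the sets $\{k:K(k\mid j)>0\}$ are disjoint,
each application has a single term and equality holds. Suppose instead that
signals $t\ne t'$ share an answer. Equality of the expectations would force
$w_t/w_{t'}=z_t/z_{t'}$ almost surely. By Lemma~\ref{lem:constant} this ratio
would be constant, so $p(\cdot\mid t)=p(\cdot\mid t')$, contrary to
Assumption~\ref{ass:relevance}. Finally, if every signal is turned into $v$,
then $\bar x$ and all predictions equal $e_v$, and $I^K=0$.
\end{proof}

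\end{document}
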